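# One Unit of Harm per Bad Client: Optimal Black-Box Federated Classification with Self-Regulating Clients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well federated clients can protect learning from corrupted data using only their local losses. We study classification with a finite model class, accessed through a black-box trainer that approximately minimizes weighted error. Each client holds $n$ examples, possibly far fewer than the model size. Bad clients follow the protocol but hold arbitrary data.

In our protocol, each client weights its own examples and finally picks a randomized predictor from a short common list. If the other clients share a Bayes classifier in the class, their *relative* excess errors sum to at most the number of bad clients, up to accuracy and sampling terms. If a fraction $\alpha$ of the clients share an arbitrary distribution, a fraction $\varepsilon<\alpha$ are bad, and the rest have uniformly random or constant labels, the approximation ratio approaches $\alpha/(\alpha-\varepsilon)$.

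This ratio is optimal for large models: even a centralized black-box algorithm needs exponentially many trainer calls to beat it. In the same regime, black-box algorithms that only select or weight whole clients can be forced to error about $\varepsilon$ on noiseless problems. There our error is $\tilde O(1/n)$, given enough clients.

## 1 INTRODUCTION

**Motivation.** In FedSRC (Talukder et al., 2025), a client evaluates the global model on its own data and withdraws when its loss is too high. The analysis, which builds on Cho et al. (2022), assumes strongly convex losses and leaves a nonvanishing bias expressed through selection skews. The experiments concern classification, and tolerate up to 60% of clients with shuffled labels. This leaves two basic questions. How much harm must a bad client cause? And what is lost by letting clients regulate themselves, compared with a server that sees all the data?

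**Limitations of existing approaches.** Training on pooled data with a fraction $\varepsilon$ of bad clients can add order $\varepsilon$ to the error. With one example per client this is unavoidable, and Blanc (2026) determines the optimal constants. Larger local samples help (Qiao & Valiant, 2018). For identically distributed good clients and a class of complexity $d$, Konstantinov et al. (2020) reduce the added error to $\tilde O(\varepsilon\sqrt{d/n})$, which is a gain only when $n\gtrsim d$. Jain & Orlitsky (2020) obtain $O(\varepsilon\sqrt{\log(1/\varepsilon)/n})$, but their method is nonconstructive for general classes. Guarantees for robust gradient aggregation deteriorate with client heterogeneity (Allouah et al., 2023).

**Our contributions.** We answer both questions for classification with a black-box trainer.

- We give a local rule under which each bad client costs at most one unit of total relative error (Theorem 1). The rule needs no loss threshold and no estimate of the number of bad clients. At fixed accuracy it makes $O(\log^2 n)$ trainer calls.
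- We show that when $d\gg n$, central access to the data cannot improve this constant without exponentially many calls (Theorem 2).
- We show that in this regime the regulation must act on individual examples. In the worst case, weighting whole clients is little better than pooling (Theorem 3).

## 2 SELF-REGULATION WITHIN CLIENTS

### 2.1 PROBLEM FORMULATION

**Models.** There are $K$ labels and a class $\mathcal H$ of classifiers with $\ln|\mathcal H|\le d$. A *predictor* may randomize or abstain, and abstaining counts as a mistake. Its loss on $z=(x,y)$ is $\ell(f,z)=1-\Pr[f(x)=y]$.

**Clients.** Each client $k\in[N]$ independently draws $n$ i.i.d. examples from its own distribution $\mathcal D_k$. An adversary sees all samples and partitions the clients into three sets:

- Clients in $\mathcal G$ keep their samples.
- *Bad* clients, in $\mathcal B$, receive $n$ arbitrary examples.
- *Stuck* clients receive $n$ arbitrary examples that all carry one label, which may depend on the client.

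We write $F_k(f)$ for the expected loss under $\mathcal D_k$. We write $\hat F_k(f)$ for the average loss on the examples $z_{k,1},\dots,z_{k,n}$ that client $k$ holds.

**Parameters.** Fix an accuracy $\gamma$, an error resolution $\kappa$ and a failure probability $p$, all in $(0,1]$. Set
$$\Lambda=2+\ln(1/\kappa),\qquad P=\lceil\Lambda/\gamma\rceil,\qquad T=\lceil\Lambda/\gamma^2\rceil,\qquad J=PT.$$

**Assumption 1 (Trainer).** Given examples with nonnegative weights of total at most $N$, the trainer returns $h\in\mathcal H$ whose weighted loss is within $\gamma N$ of the minimum over $\mathcal H$.

**Assumption 2 (Sample size).**
$$\kappa\ \ge\ \frac{32}{\gamma^2n}\left[\ln\big(3(K+J+1)\big)+\frac{(J+1)d+\ln(1/p)}{N}\right].$$

The trainer models an ordinary, non-robust federated training run. For fixed $\gamma$, $K$ and $p$, Assumption 2 allows $\kappa=\tilde O(1/n+d/(Nn))$. Thus only the total sample size must grow with $d$.

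### 2.2 ALGORITHM

**Algorithm 1.** Start with the list $\mathcal L$ of the $K$ constant predictors, and run $P$ phases of the following steps.

1. **Checkpoint.** Client $k$ computes
$$\delta_k=\min_{f\in\mathcal L}\hat F_k(f),\qquad \theta_k=\min\{2\delta_k,1\},\qquad c_k=\frac{\theta_k}{\theta_k+2\kappa}.$$
If $\delta_k=0$, it sits out the phase.

2. **Training.** In round $t=1,\dots,T$, client $k$ gives its $i$-th example the weight $c_kw_{k,i}^{(t)}$, where
$$w_{k,i}^{(t)}=\min\Big\{\frac1{\theta_kn},\ \nu\exp\Big(\gamma\sum_{t'<t}\ell(h_{t'},z_{k,i})\Big)\Big\}\tag{1}$$
and $\nu$ is chosen so that $\sum_iw^{(t)}_{k,i}=1$. The trainer returns $h_t$, which is broadcast.

3. **Voting.** Let $v_y(x)$ be the fraction of $h_1,\dots,h_T$ that predict $y$ at $x$. For each multiple $s$ of $1/T$ in $[0,1/2)$, add to $\mathcal L$ the predictor $f^s$ given by
$$\Pr[f^s(x)=y]=\operatorname{clip}_{[0,1]}\Big(\frac{v_y(x)-s}{1-2s}\Big).\tag{2}$$
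It abstains with the remaining probability.

At the end, client $k$ uses $f_k\in\arg\min_{f\in\mathcal L}\hat F_k(f)$.

Each client therefore has total weight at most one. It shifts that weight toward its hardest examples, but spreads it over at least a fraction $\theta_k$ of its data.

## 3 MAIN RESULTS

### 3.1 THE COST OF A BAD CLIENT

Define the relative excess of an error $a$ over an error $b$ by
$$\rho(a,b)=\max\Big\{-1,\ \frac{a-b}{\min\{a,1/2\}+\kappa}\Big\}.$$

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-p$, Algorithm 1 satisfies
$$\sum_{k\in\mathcal G}\rho\big(F_k(f_k),F_k(h)\big)\ \le\ |\mathcal B|+8\gamma N\qquad\text{for every }h\in\mathcal H.$$

A client that does better than $h$ contributes a negative term. The following corollaries cover two settings where such terms cannot mask harm to others. Both hold under the same assumptions and with the same probability.

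**Corollary 1 (Heterogeneous clients).** Suppose one $h^*\in\mathcal H$ is a Bayes classifier for every $\mathcal D_k$ with $k\in\mathcal G$. The feature distributions and noise levels are otherwise arbitrary. Then
$$\sum_{k\in\mathcal G}\frac{F_k(f_k)-F_k(h^*)}{F_k(f_k)+\kappa}\le|\mathcal B|+8\gamma N,$$
and every summand is nonnegative.

**Corollary 2 (Agnostic learning).** Suppose $\alpha N$ clients of $\mathcal G$ share an arbitrary distribution $\mathcal D$, with risk $F$ and $\mathrm{OPT}=\min_{h\in\mathcal H}F(h)$. Suppose the other clients of $\mathcal G$ have uniform labels independent of their features. If $|\mathcal B|\le\varepsilon N$ and $\alpha>\varepsilon+8\gamma$, then all but $\gamma N$ of the $\alpha N$ clients satisfy
$$F(f_k)+\kappa\ \le\ e^{\sqrt\gamma/2}\,\frac{\alpha}{\alpha-\varepsilon-8\gamma}\,(\mathrm{OPT}+\kappa).\tag{3}$$
If also $\alpha>1/2+\gamma$, then (3) holds for one shared predictor, namely the $f\in\mathcal L$ that minimizes $\operatorname{median}_k\hat F_k(f)$.

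### 3.2 OPTIMALITY

A *black-box algorithm* sees all the data and has unlimited computation, but accesses $\mathcal H$ only through an exact trainer. It makes at most $Q\ge1$ adaptive calls on weighted examples of its choice. Each call returns the full truth table of a minimizer. The algorithm outputs an arbitrary predictor $f_k$ for each client.

The next two theorems use binary labels, any $\zeta\in(0,1)$, and the condition
$$d\ \ge\ C_0\,n\ln(2NQ/\zeta),\tag{4}$$
where $C_0$ is an absolute constant. An *instance* consists of a class with $\ln|\mathcal H|\le d$, an exact trainer, the client distributions and an adversary.

**Theorem 2.** Let $0<\varepsilon<\alpha\le1-\varepsilon$, with $\alpha N$ and $\varepsilon N$ integers. Let $0<\eta\le(\alpha-\varepsilon)/(2\alpha)$, and assume (4). For every black-box algorithm there is an instance with the following properties.

- There are $\alpha N$ clients sharing $\mathcal D$ and $\varepsilon N$ bad clients. The rest have uniform labels.
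- The class contains a Bayes classifier for $\mathcal D$, and $\mathrm{OPT}=\eta$.
- With probability at least $0.9$, every output satisfies
$$F(f_k)\ge(1-\zeta)\frac{\alpha}{\alpha-\varepsilon}\,\mathrm{OPT}.$$

As $\gamma$, $\zeta$ and $\kappa/\eta$ tend to zero, this matches (3). Each of the $\alpha N$ clients then has relative excess at least $\varepsilon/\alpha-o(1)$, so the coefficient of $|\mathcal B|$ in Theorem 1 is also optimal. Assumption 2 and (4) are compatible: fix a large $n$, take $N$ of order $d$ and $Q\le e^{d/(2C_0n)}$, and let $d$ grow.

Call a black-box algorithm *client-level* if every call uses the clients' own examples, with one nonnegative weight per client. This covers loss thresholds, trimming and clustering of clients between training runs, followed by any aggregation of the returned models.

**Theorem 3.** Let $0<\varepsilon<1/2$, with $\varepsilon N$ an integer, and assume (4). For every client-level algorithm there is an instance with $\varepsilon N$ bad clients, in which all other clients share a distribution with $\mathrm{OPT}=0$, such that with probability at least $0.9$ every output satisfies
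$$F(f_k)\ge(1-\zeta)\frac{n}{n+4}\,\varepsilon.$$

On these instances, for fixed $\varepsilon$ and $N\ge d$, Corollary 2 gives a shared predictor with error $\tilde O(1/n)$.

## A THEORETICAL ANALYSIS

The argument draws on smooth boosting (Servedio, 2003). The vote (2) is a multiclass form of the rounding in the hard-core lemma of Holenstein (2005), and capped exponential weights were used for that lemma by Barak et al. (2009). Gavinsky (2003) and Feldman (2010) use boosting to turn additive error guarantees into multiplicative ones. They need the additive guarantee under every reweighting, which pooled corrupted data does not provide, because the weight can move onto the bad examples. Filmus et al. (2022) use hard-core sets to make distributed boosting resilient to limited noise.

The new step is to give every client its own hard-core measure, with bounded total weight and a density set by its own current error. The resulting inequality resembles the core-stability condition of Chaudhury et al. (2022), which concerns ratios of utilities rather than of errors.

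### A.1 PRELIMINARY LEMMAS

For Lemmas 1 and 2, fix a phase and a participating client $k$. Let $\delta_k'$ be the value of $\min_{f\in\mathcal L}\hat F_k(f)$ after the phase, and put
$$\ell_k(h)=(\ell(h,z_{k,i}))_{i\le n},\qquad e=\frac1T\sum_t\ell_k(h_t),\qquad W_k=\Big\{w:\ 0\le w_i\le\frac1{\theta_kn},\ \sum_iw_i=1\Big\}.$$

**Lemma 1.** The probabilities in (2) sum to at most one, and $\delta_k'\le\theta_k\max_{w\in W_k}\langle w,e\rangle$.

*Proof.* The first claim is clear if at most one label has $v_y>s$. If $j\ge2$ labels do, the sum is at most $(1-js)/(1-2s)\le1$.

The label of example $i$ receives the vote share $1-e_i$. Hence
$$\ell(f^s,z_{k,i})=\operatorname{clip}_{[0,1]}\Big(\frac{e_i-s}{1-2s}\Big).$$
Let $\Phi=\theta_k\max_{w\in W_k}\langle w,e\rangle$. If $\theta_k=1$, then $\Phi=\hat F_k(f^0)\ge\delta_k'$. Otherwise $\theta_k=2\delta_k$, and since $\delta_k'\le\delta_k$ we may assume $\Phi<\theta_k/2$.

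Let $s$ be the $\lceil\theta_kn\rceil$-th largest entry of $e$. A maximizing $w$ puts the largest allowed weight on every entry above $s$, and the remaining weight on entries equal to $s$. Therefore
$$\Phi=\theta_ks+\frac1n\sum_i(e_i-s)_+.$$
In particular $s<1/2$, and $s$ is a multiple of $1/T$, so $f^s\in\mathcal L$. Using $\theta_k>2\Phi$, we get
$$\delta_k'\le\hat F_k(f^s)\le\frac{\Phi-\theta_ks}{1-2s}\le\Phi.\qquad\square$$

**Lemma 2.** We have
$$c_k\max_{w\in W_k}\langle w,e\rangle\le\frac{c_k}T\sum_t\langle w_k^{(t)},\ell_k(h_t)\rangle+2\gamma.$$

*Proof.* By the optimality conditions, (1) maximizes $\sum_{t'<t}\langle w,\ell_k(h_{t'})\rangle-R(w)$ over $W_k$, where $R(w)=\gamma^{-1}\sum_iw_i\ln(nw_i)$. This is follow-the-regularized-leader. For $1$-Lipschitz linear payoffs and a $\sigma$-strongly convex regularizer, its regret is at most $\max R-\min R+T/\sigma$ (Shalev-Shwartz, 2012, Theorem 2.11).

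Here the norm is $\ell_1$, we have $\sigma=1/\gamma$, and $0\le R\le\gamma^{-1}\ln(1/\theta_k)$ on $W_k$. So the average regret is at most $\ln(1/\theta_k)/(\gamma T)+\gamma$. Moreover,
$$c_k\ln(1/\theta_k)\le c_k\big(\ln(1/\kappa)+\kappa/\theta_k\big)\le\Lambda.$$
The claim follows from $c_k\le1$ and $T\ge\Lambda/\gamma^2$. $\square$

**Lemma 3.** For $a,a',b,b'\in[0,1]$,
$$|\ln(a+\kappa)-\ln(a'+\kappa)|\le\frac{|\sqrt a-\sqrt{a'}|}{\sqrt\kappa},\tag{5}$$
$$|\rho(a,b)-\rho(a',b')|\le\frac2{\sqrt\kappa}\big(|\sqrt a-\sqrt{a'}|+|\sqrt b-\sqrt{b'}|\big).\tag{6}$$
Also, $\rho(a,b)$ is nondecreasing in $a$.

*Proof.* The derivative of $u\mapsto\ln(u^2+\kappa)$ is at most $1/\sqrt\kappa$, which gives (5).

Now put $u=\ln(a+\kappa)$ and $v=\ln(b+\kappa)$. Then $\rho=\max\{-1,g\}$, where $g=1-e^{v-u}$ for $a\le1/2$ and $g=(e^u-e^v)/(1/2+\kappa)$ for $a\ge1/2$. In both ranges $g$ increases with $u$. Wherever $g\ge-1$, its partial derivatives have absolute value at most $2$. Together with (5), this gives (6). $\square$

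**Lemma 4.** Let $\mathcal L$ be the final list. For $h\in\mathcal H$, define
$$Y_k=\kappa^{-1/2}\max_{f\in\mathcal L\cup\{h\}}\Big|\sqrt{\hat F_k(f)}-\sqrt{F_k(f)}\Big|.$$
With probability at least $1-p$, we have $\sum_{k\in\mathcal G}Y_k^2\le\gamma^2N/16$ for every $h\in\mathcal H$.

*Proof.* It suffices to bound the sum over all $N$ clients, evaluated on their samples before corruption. Fix $h$ and a sequence of $J$ trainer outputs. These determine $\mathcal L\cup\{h\}$, which has at most $K+J+1$ members.

Hoeffding (1963) shows that the mean of $n$ i.i.d. $[0,1]$-valued variables with expectation $b$ deviates to $a$ or beyond with probability at most $e^{-n\,\mathrm{kl}(a\|b)}$. Also $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. So for a fixed $f$, the variable $X=n\big(\hat F_k(f)^{1/2}-F_k(f)^{1/2}\big)^2$ satisfies $\Pr[X\ge x]\le2e^{-x}$. Integrating gives $\mathbb Ee^{X/2}\le3$, and hence
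$$\mathbb E\exp(n\kappa Y_k^2/2)\le3(K+J+1).$$
By independence of the clients and Markov's inequality,
$$\frac{n\kappa}2\sum_kY_k^2\le N\ln\big(3(K+J+1)\big)+(J+1)d+\ln(1/p),$$
except with probability $pe^{-(J+1)d}$. Take a union bound over $\mathcal H^{J+1}$ and apply Assumption 2. $\square$

### A.2 PROOF OF THEOREM 1

Fix $h\in\mathcal H$ and a phase. Put $b_k=\min\{\delta_k,1/2\}+\kappa$, so that $2c_k=\theta_k/b_k$. Define
$$U_k=\frac{2c_k}T\sum_t\langle w_k^{(t)},\ell_k(h_t)\rangle,\qquad V_k=\frac{2c_k}T\sum_t\langle w_k^{(t)},\ell_k(h)\rangle,\qquad a_k=\min\{\theta_k,\hat F_k(h)\}.$$
For clients that sit out, we take $U_k=V_k=0$, and $\delta_k=\delta_k'=a_k=0$. Then
$$\sum_{k=1}^N\frac{\delta_k-a_k}{b_k}=\underbrace{\sum_k\frac{\delta_k-\delta_k'}{b_k}}_{A_1}+\underbrace{\sum_k\Big(\frac{\delta_k'}{b_k}-U_k\Big)}_{A_2}+\underbrace{\sum_k(U_k-V_k)}_{A_3}+\underbrace{\sum_k\Big(V_k-\frac{a_k}{b_k}\Big)}_{A_4}.\tag{7}$$

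For $A_2$, Lemmas 1 and 2 give
$$\delta_k'/b_k\le2c_k\max_{w\in W_k}\langle w,e\rangle\le U_k+4\gamma$$
for every participating client, whatever data it holds. Hence $A_2\le4\gamma N$.

For $A_3$, we apply Assumption 1 in each round and obtain $A_3\le2\gamma N$.

For $A_4$, every $w\in W_k$ satisfies $\langle w,\ell_k(h)\rangle\le\min\{1,\hat F_k(h)/\theta_k\}=a_k/\theta_k$. Hence $V_k\le a_k/b_k$, and $A_4\le0$.

We turn to the left side of (7). Since $\delta_k-\theta_k\ge-b_k$ and $\delta_k\ge\hat F_k(f_k)$, Lemma 3 gives
$$\frac{\delta_k-a_k}{b_k}\ \ge\ \rho\big(\delta_k,\hat F_k(h)\big)\ \ge\ \rho\big(\hat F_k(f_k),\hat F_k(h)\big)\ \ge\ -1.$$
A bad client therefore contributes at least $-1$. A stuck client contributes $0$, because a constant predictor fits its data. Thus in every phase,
$$\sum_{k\in\mathcal G}\rho\big(\hat F_k(f_k),\hat F_k(h)\big)\le|\mathcal B|+6\gamma N+A_1.\tag{8}$$

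The sum of $A_1$ over all phases is at most $\Lambda N$ (see Lemma 5 below). Since $P\ge\Lambda/\gamma$, some phase has $A_1\le\gamma N$.

Finally, by (6), replacing the empirical errors in (8) with population errors costs at most $4\sum_{k\in\mathcal G}Y_k$. On the event of Lemma 4, this is at most $\gamma N$ by the Cauchy–Schwarz inequality. The total is $|\mathcal B|+8\gamma N$. $\square$

**Lemma 5.** If $1\ge\delta^{(0)}\ge\dots\ge\delta^{(P)}\ge0$, then
$$\sum_{j=1}^P\frac{\delta^{(j-1)}-\delta^{(j)}}{\min\{\delta^{(j-1)},1/2\}+\kappa}\le\Lambda.$$

*Proof.* The function $u\mapsto1/(\min\{u,1/2\}+\kappa)$ is nonincreasing, so the sum is at most its integral over $[0,1]$. That integral equals $\ln\frac{1/2+\kappa}{\kappa}+\frac1{1+2\kappa}\le\Lambda$. $\square$

### A.3 PROOFS OF THE COROLLARIES

For $a\ge b$ we have
$$\rho(a,b)\ge\frac{a-b}{a+\kappa}=1-\frac{b+\kappa}{a+\kappa}.\tag{9}$$
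No predictor beats a Bayes classifier, so Corollary 1 follows from Theorem 1 and (9).

For Corollary 2, take $h$ with $F(h)=\mathrm{OPT}$, and let $f^\circ$ minimize $F$ over $\mathcal L$. A client with uniform labels has $F_k(f_k)\ge1-1/K=F_k(h)$, so its term in Theorem 1 is nonnegative. By monotonicity of $\rho$,
$$\alpha\,\rho(F(f^\circ),\mathrm{OPT})\le\varepsilon+8\gamma.$$
Either $F(f^\circ)\le\mathrm{OPT}$ or (9) applies. In both cases,
$$F(f^\circ)+\kappa\le\frac\alpha{\alpha-\varepsilon-8\gamma}(\mathrm{OPT}+\kappa).$$

By Lemma 4, all but $\gamma N$ of the clients sharing $\mathcal D$ have $Y_k\le\sqrt\gamma/4$. For such a client, (5) shows that $\hat F_k(f)+\kappa$ is within a factor $e^{\sqrt\gamma/4}$ of $F(f)+\kappa$ for every $f\in\mathcal L$. Its empirical minimizer therefore satisfies $F(f_k)+\kappa\le e^{\sqrt\gamma/2}(F(f^\circ)+\kappa)$, which proves (3).

If $\alpha>1/2+\gamma$, these clients form a strict majority. The median of the $\hat F_k(f)$ then obeys the same two-sided estimate, and the same argument applies to its minimizer. $\square$

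## B LOWER BOUNDS

Both proofs hide the best classifier $h^*$ among decoys. On any fixed query, some decoy fits the weighted data well by chance, while the bad clients cancel the advantage of $h^*$. Lemma 7 uses the split into large and small coordinates of Montgomery-Smith (1990) and the one-sided moment bound of Maurer (2003).

Throughout, $m=\lceil e^{d/5}\rceil$. By (4), we may assume that $d$ exceeds any given absolute constant.

### B.1 PRELIMINARY LEMMAS

**Lemma 6.** There is a set $\mathcal H_0\subseteq\{\pm1\}^m$ of size at most $e^d-1$ that meets every halfspace $\{\sigma\in\{\pm1\}^m:\langle v,\sigma\rangle\ge\tau\}$ of uniform measure at least $e^{-d/2}$.

*Proof.* Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By Sauer's lemma, they define at most $(2^m+1)^{m+1}\le e^{(m+1)^2}$ subsets of the cube. Draw $\lfloor e^d\rfloor-1$ independent uniform points. A given set of measure at least $e^{-d/2}$ is missed with probability at most $\exp(-e^{d/2}/2)$. Since $e^{d/2}/2>(m+1)^2$, a union bound finishes the proof. $\square$

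Call a random vector $Z\in\mathbb R^m$ *balanced* if:

- $\mathbb EZ=0$ and every $Z_i\le1$;
- its coordinates split into independent blocks $I$, each with $|I|\le n$ and $\mathbb E\|Z_I\|_2^2\le2n$.

**Lemma 7.** For every $u\in\mathbb R_{\ge0}^m$ there is a threshold $\tau$ such that:

1. for uniform $\sigma\in\{\pm1\}^m$, $\ \Pr[\langle u,\sigma\rangle\ge\tau]\ge e^{-d/2}$;
2. for every balanced $Z$, $\ \Pr[\langle u,Z\rangle>\tau]\le e^{-d/(264n)}$.

*Proof.* Let $q=d/44\ge1$. If $u$ has at most $q$ nonzero coordinates, take $\tau=\sum_iu_i$. The two probabilities are then at least $2^{-q}$ and zero, respectively. Otherwise, rescale $u$ so that the vector with entries $a_i=\min\{u_i,1\}$ satisfies $\|a\|_2^2=q$, and take $\tau=\langle u,a\rangle$.

For the first claim, define the mass of a set of coordinates as the sum of $a_i^2$ over it. Start from singletons, and repeatedly merge two groups that both have mass at most $1/8$. This ends with at most $8q+1\le9q$ groups. We show that each group satisfies $\sum u_i\sigma_i\ge\sum u_ia_i$ with probability at least $3/32$.

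- A group of mass above $1/4$ is a singleton, and $\sigma_i=1$ suffices.
- On a group of mass $s^2\le1/4$, we have $u_i=a_i$. The sum $\sum a_i\sigma_i$ is symmetric, with variance $s^2$ and fourth moment at most $3s^4$. By the Paley–Zygmund inequality, it is at least $s/2\ge s^2$ with probability at least $3/32$.

The groups are independent, and $(3/32)^{9q}\ge e^{-22q}=e^{-d/2}$.

For the second claim, $Z_i\le1$ gives $u_i(Z_i-a_i)\le a_i(Z_i-a_i)$. So $\langle u,Z\rangle>\tau$ implies $\langle a,Z\rangle>q$. For a block $I$, let $V=\sum_{i\in I}a_i(1-Z_i)\ge0$. Then
$$\mathbb EV^2=\|a_I\|_1^2+\mathbb E\langle a_I,Z_I\rangle^2\le3n\|a_I\|_2^2.$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, every $\lambda\ge0$ satisfies
$$\mathbb Ee^{\lambda\langle a_I,Z_I\rangle}=e^{\lambda\mathbb EV}\,\mathbb Ee^{-\lambda V}\le e^{3n\lambda^2\|a_I\|_2^2/2}.$$
Multiplying over blocks and taking $\lambda=1/(3n)$ gives $\Pr[\langle a,Z\rangle>q]\le e^{-q/(6n)}$. $\square$

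### B.2 DATASET AND MODEL DESCRIPTION

**Models.** The domain contains $[m]$, which we call the *hard region*. The *decoys* are the members of $\mathcal H_0$, extended by $+1$ outside $[m]$. We set $\mathcal H=\mathcal H_0\cup\{h^*\}$, where the values of $h^*$ on $[m]$ are independent uniform signs. The trainer returns the first best decoy in a fixed order, unless $h^*$ is strictly better. It is thus an exact trainer.

**Data.** In both constructions, the clients receive independent random types, of which there are at most three. The distribution $\mathcal D$ puts mass $r$ uniformly on $[m]$, where the label is $h^*(x)$ times an independent sign. Each example uses at most one uniformly drawn index from $[m]$. Let $E$ be the event that all drawn indices are distinct, so that $\Pr[E^c]\le(Nn)^2/m$.

**Lemma 8.** Suppose the expected number of clients of each type is an integer. Suppose also that, conditionally on any dataset in $E$:

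- (a) the values of $h^*$ at the unsampled points of $[m]$ are independent uniform signs;
- (b) on any fixed allowed query, $h^*$ strictly beats all decoys with probability at most $e^{-d/(264n)}$.

Then for every algorithm making at most $Q$ allowed queries, there are a fixed $h^*$ and a fixed assignment of types, with exactly the expected counts, for which all outputs have $F(f_k)\ge(1-\zeta)r/2$ with probability at least $0.9$.

*Proof.* Condition on a dataset in $E$ and on the algorithm's random choices. Consider the run in which the trainer always returns the first best decoy. Its queries and outputs are now fixed. By (b), the real run differs from it with probability at most $Qe^{-d/(264n)}$.

By (4), at least $m-Nn\ge(1-\zeta/2)m$ points of $[m]$ are unsampled. By (a), the conditional errors of a fixed predictor at these points are independent $[0,1]$-valued variables with mean at least $1/2$. By Hoeffding's inequality, their sum is at least $(1-\zeta)m/2$, except with probability $e^{-\zeta^2m/8}$. In that case the predictor has risk at least $(1-\zeta)r/2$.

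The total failure probability is therefore at most
$$\frac{(Nn)^2}m+Qe^{-d/(264n)}+Ne^{-\zeta^2m/8}\le\frac{0.1}{(N+1)^2}.$$
To check the last inequality, put $U=2NQ/\zeta\ge2$. Then $N+1$, $Q$ and $1/\zeta$ are at most $U$, and $n\le U^n$. Condition (4) gives $m\ge U^{C_0n/5}$ and $e^{d/n}\ge U^{C_0}$, so a large $C_0$ suffices.

A multinomial distribution with integer means has its mode at its mean, and here there are at most $(N+1)^2$ possible count vectors. So the types have exactly the expected counts with probability at least $(N+1)^{-2}$. Conditioning on this event leaves a failure probability of at most $0.1$. By averaging, we can fix $h^*$ and the types. $\square$

### B.3 PROOF OF THEOREM 2

Let the domain be $[m]\cup\{\bot\}$, with $h^*(\bot)=1$, and set $r=2\eta\alpha/(\alpha-\varepsilon)\le1$. Every feature is uniform on $[m]$ with probability $r$, and equals $\bot$ otherwise. On $[m]$ the label is $h^*(x)\xi$, with a fresh sign $\xi$ for each example. The types are as follows.

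| Type | Probability | Sign $\xi$ | Label at $\bot$ |
|---|---|---|---|
| Drawn from $\mathcal D$ | $\alpha$ | mean $\varepsilon/\alpha$ | $+1$ |
| Bad | $\varepsilon$ | $-1$ | $+1$ |
| Uniform labels | $1-\alpha-\varepsilon$ | uniform | uniform |

The classifier $h^*$ is Bayes for $\mathcal D$, with error $r(1-\varepsilon/\alpha)/2=\eta$.

On $E$, each sampled hard point carries its own uniform sign $h^*(x)$. The observed labels on $[m]$ are therefore independent of the types and of the signs $\xi$, and (a) holds.

Given the dataset, the types and signs of different clients remain independent. The labels at $\bot$ do not distinguish the first two types, so their posterior probabilities stay in the ratio $\alpha:\varepsilon$. Since $\alpha\cdot(\varepsilon/\alpha)-\varepsilon=0$, every $\xi$ has conditional mean zero. Thus $(h^*(x))_{x\in[m]}$ is conditionally balanced, with one block for each client and singletons for the unsampled points.

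For any query, the weighted loss of $h\in\mathcal H$ equals a constant minus $\frac12\sum_{x\in[m]}v_xh(x)$, for some $v\in\mathbb R^m$. Apply Lemma 7 with $u_x=|v_x|$ and $Z_x=\operatorname{sign}(v_x)h^*(x)$. By Lemma 6, some decoy has $\sum_xv_xh(x)\ge\tau$. So $h^*$ can win only if $\langle u,Z\rangle>\tau$, which proves (b).

Lemma 8 now gives the theorem, because $r/2=\eta\alpha/(\alpha-\varepsilon)$. $\square$

### B.4 PROOF OF THEOREM 3

Let $\varphi(x)=x/(2-x)$ on $[0,1]$. By continuity, we can choose $r\in(0,1)$ so that $M\sim\mathrm{Bin}(n,r)$ satisfies
$$\mathbb E\varphi(M/n)=\frac{\varepsilon}{1-\varepsilon}=\varphi(2\varepsilon).$$
We have $\varphi'\ge1/2$ and $0\le\varphi''\le4$. Jensen's inequality gives $r\le2\varepsilon$, and Taylor's theorem gives
$$\frac{2\varepsilon-r}2\le\varphi(2\varepsilon)-\varphi(r)\le\frac{2r}n,\qquad\text{so}\qquad\frac r2\ge\frac{n\varepsilon}{n+4}.\tag{10}$$

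Let the domain be $[m]\cup([m]\times\{\pm1\})$. Draw independent uniform signs $\pi_j$, and set $h^*(j,b)=b\pi_j$. Each client is bad with probability $\varepsilon$, and $B_k$ is the indicator of this event. Below, $x$ and $j$ are uniform in $[m]$.

**Good clients.** An example from $\mathcal D$ is the hard example $(x,h^*(x))$ with probability $r$, and is $((j,\pi_j),+1)$ otherwise. Thus $F(h^*)=0$.

**Bad clients.** A bad client has $i$ hard examples with probability $\frac{1-\varepsilon}\varepsilon\varphi(i/n)\Pr[M=i]$, and their positions are uniformly random. Its hard examples have the form $(x,-h^*(x))$, and its other examples have the form $((j,-\pi_j),+1)$. Thus $h^*$ errs on all $n$ of them.

Let $M_k$ be the number of hard examples of client $k$. On $E$, the observed hard labels and the signs $b$ are uniform and independent of the types, and (a) holds. Given the dataset, the $B_k$ are independent, and Bayes' rule gives
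$$\Pr[B_k=1\mid\text{data}]=\frac{\varphi(M_k/n)}{1+\varphi(M_k/n)}=\frac{M_k}{2n}.$$

Consider a query that puts weight $\lambda_k\ge0$ on every example of client $k$. At each hard point $x$ of that client, write $y_x$ for its label and set
$$u_x=\lambda_k,\qquad Z_x=1-\frac{2nB_k}{M_k}.$$
Set $u_x=Z_x=0$ and $y_x=1$ at all other points. Conditionally on the data, $\mathbb EZ=0$ and $Z_x\le1$. The block of client $k$ has expected squared norm at most $M_k(2n/M_k)^2\cdot M_k/(2n)=2n$. So $Z$ is balanced.

A client with $M_k=0$ is almost surely good. Hence the weighted loss of $h^*$ is
$$\sum_k\lambda_knB_k=\frac12\sum_xu_x(1-Z_x).$$
A decoy $h$ errs only on hard examples, so its weighted loss is $\frac12\sum_xu_x(1-y_xh(x))$. By Lemmas 6 and 7, some decoy has $\sum_xu_xy_xh(x)\ge\tau$. Again $h^*$ can win only if $\langle u,Z\rangle>\tau$, which proves (b). Lemma 8 and (10) complete the proof. $\square$

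## C DISCUSSION

### C.1 COMPARISON WITH BENCHMARK ALGORITHMS

Table 1 assumes binary labels, a fixed fraction $\varepsilon\le0.4$ of bad clients, and identically distributed good clients. We take $\gamma$ small and fixed, and omit the sampling terms that vanish as $N$ grows.

Table 1: Error guarantees

| Method | Error | Access to $\mathcal H$ |
|---|---|---|
| Pooled training | $\mathrm{OPT}+\frac{\varepsilon}{1-\varepsilon}$ | one call |
| Konstantinov et al. (2020) | $\mathrm{OPT}+\tilde O(\varepsilon\sqrt{d/n})$ | $O(N^2)$ calls |
| Jain & Orlitsky (2020) | $\mathrm{OPT}+O(\varepsilon\sqrt{\log(1/\varepsilon)/n})$ | nonconstructive |
| Algorithm 1 | $(1+O(\sqrt\gamma))\frac{1-\varepsilon}{1-2\varepsilon}\mathrm{OPT}+\tilde O(1/n)$ | $O(\gamma^{-3}\log^2n)$ calls |

When $\mathrm{OPT}=o(n^{-1/2})$, our bound is smaller than even the nonconstructive one. For fixed $\mathrm{OPT}>0$ and large $n$, the nonconstructive ratio tends to one. The ratio $(1-\varepsilon)/(1-2\varepsilon)$ is therefore the exact price of using few trainer calls on a large model.

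### C.2 CORRUPTION SCENARIOS

The three scenarios tested for FedSRC enter our bounds as follows.

**Label shuffling.** Clients with uniformly random labels belong to $\mathcal G$ and add nothing to $|\mathcal B|$. They may form a majority.

**Label flipping.** Clients that report one fixed label are stuck, and they withdraw at the first checkpoint. They too may form a majority.

**Noisy features.** Such clients are covered by Corollary 1 if $h^*$ remains a Bayes classifier for them. Otherwise they can be counted as bad.

For example, with 40% clean clients, 50% shuffled or stuck clients and 10% bad clients, the limiting ratio is $4/3$.

### C.3 LIMITATIONS

Assumption 1 idealizes training, since minimizing classification error is hard for many classes. The constants in Assumption 2 are not tuned for practice, and we report no experiments. With heterogeneous clients, the guarantee uses a personal choice from the common list. We do not protect against clients that tamper with the trainer. Finally, Theorems 2 and 3 do not constrain methods that use gradients or other structure of a particular model. In particular, Theorem 3 applies to the FedSRC checkpoint only when it is used between black-box training runs.
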